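\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
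\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{Dimension-free equivalence of adversarial training\\ and total variation denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that adversarial training of a binary classifier is equivalent to a local variational problem, namely Rudin--Osher--Fatemi denoising of the log-odds, up to explicit errors in which the dimension does not appear.
The result holds on convex domains, for every budget $\eps>0$ and every attack norm, and it covers both the $0$-$1$ loss and the cross-entropy.
If the log-odds are $L$-Lipschitz and the geometric mean of the class densities is $K$-semi-log-concave, then every optimal robust predictor is uniformly within $\theta=L\eps+2K\eps^2$ of the denoised log-odds, and the adversarial cross-entropy of the latter is within $\frac32\theta^2$ of the optimum.
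These estimates rest on a comparison principle which requires no smoothness of the densities and is proved by displacement interpolation.
We also identify the first-order effect of adversarial training, and we determine the Gamma-limit of the rescaled adversarial risk for $BV$ densities without a source condition.
For discontinuous densities this limit can differ from the one suggested by Bungert and Stinson.
\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

An accurate classifier can often be fooled by a very small change of its input \cite{Szegedy}.
The standard defense is adversarial training, as formulated by Madry et al.\ in \cite{Madry}.
For a distribution $\mu$ of inputs $x\in\R^d$ and labels $y\in\{0,1\}$, loss functions $\phi_0,\phi_1$, a norm $\norm{\cdot}$, and a budget $\eps>0$, one solves
\begin{equation}\label{eq:AT}
 \inf_w\ \mathbb{E}_{(x,y)\sim\mu}\Big[\sup_{\norm{\tilde x-x}<\eps}\phi_y(w(\tilde x))\Big].
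\end{equation}
In this article the infimum runs over all Borel functions, and $\rho_i$ denotes the density of $\mu(\cdot\times\{i\})$.

Two descriptions of \eqref{eq:AT} have shaped its mathematical theory.
The first is a duality with optimal transport, see \cite{BCM,PJ} for the $0$-$1$ loss and \cite{FNW} for surrogate losses.
The second views it as a regularization.
A Taylor expansion of the supremum, as in the work of Finlay and Oberman \cite{FO}, leads to the local problem
\begin{equation}\label{eq:naive}
 \inf_w\ \mathbb{E}_{(x,y)\sim\mu}\big[\phi_y(w(x))+\eps\norm{\nabla_x\phi_y(w(x))}_*\big].
\end{equation}
Such expansions can be justified over families of uniformly smooth functions \cite{BDOW,GCK}, but \eqref{eq:AT} imposes no smoothness.
Bungert, Garc\'ia Trillos, and Murray showed in \cite{BGM} that, for the $0$-$1$ loss, the exact regularizer is a nonlocal perimeter.
Bungert and Stinson proved in \cite{BS} that this perimeter Gamma-converges to a local one.
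Under a source condition they deduced that, as $\eps\to0$, adversarial training selects Bayes classifiers of least perimeter.
Relations with mean curvature were found in \cite{GM,BLS}, and a selection principle for neural networks in \cite{LKGB}.
Quantitative results were obtained by Morris and Murray \cite{MM} and by Morris, Murray, and Stinson \cite{MMS}.
They bound the distance between the robust classifier and the \emph{unregularized} Bayes classifier, with constants that grow with $d$.

As pointed out in \cite[Section~1]{BS}, an asymptotic relation between \eqref{eq:AT} and \eqref{eq:naive} does not relate their minimizers.
One would like to know whether, at a given positive budget and in high dimension, the solution of \eqref{eq:AT} can be obtained from a local problem at all.
There is reason for doubt.
Moving a hypersurface with principal curvatures $\kappa$ by $\eps$ multiplies its area by $(1+\eps\kappa)^{d-1}$, so the expansion behind \eqref{eq:naive} breaks down when $\eps\kappa$ is of order $1/d$.
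Indeed, we give an example in which \eqref{eq:naive} predicts the wrong classifier at the budget $\eps=2/d$.

We show that a different local problem does work.
Let $\ell=\log(\rho_1/\rho_0)$ be the log-odds, and let $u$ solve the Rudin--Osher--Fatemi problem \cite{ROF}
\begin{equation}\label{eq:ROFintro}
 \min_v\ \frac12\int_\Omega (v-\ell)^2\sqrt{\rho_0\rho_1}\de x+2\eps\int_\Omega\sqrt{\rho_0\rho_1}\de\norm{Dv}_* .
\end{equation}
Suppose that $\Omega$ is convex, that $\ell$ is $L$-Lipschitz, and that $\log\sqrt{\rho_0\rho_1}$ is $K$-semiconcave, both with respect to the attack norm.
With $\theta=L\eps+2K\eps^2$, we prove that every minimizer $w$ of the adversarial cross-entropy $\cR$ satisfies
\begin{equation*}
 \sup_\Omega|w-u|\le\theta\qquad\text{and}\qquad \cR(u)\le\cR(w)+\tfrac32\theta^2 .
\end{equation*}
There are corresponding statements for the $0$-$1$ loss, including a local formula for the optimal adversarial risk.
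We make no assumption on the uniqueness or the regularity of the Bayes classifier.
To our knowledge, no quantitative comparison between the minimizers of \eqref{eq:AT} and those of a locally regularized problem was previously available for general data, even in fixed dimension.

The proof combines the two descriptions above.
Minimality provides a transport plan which moves the attackable points of one class by at most $2\eps$.
We choose this plan so that McCann's interpolation inequality \cite{McCann} holds, and we differentiate the interpolation at its initial time.
This turns the nonlocal minimality into a one-sided local minimality.
Concavity of $\log\det$ gives all higher-order curvature terms a favorable sign, so they never have to be estimated.
This is why the dimension disappears, and also why the logarithm appears in \eqref{eq:ROFintro}.
The same sign is the basis of the Heintze--Karcher inequality \cite{HK}, whose idea we use to bound the risk.

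We then turn to vanishing budgets.
We show that \eqref{eq:ROFintro} captures the entire first-order effect of adversarial training, which yields a weak form of the curvature law of \cite{GM} with no smoothness assumption on the minimizers.
Finally, we answer the question left open in \cite[Section~4.2]{BS} by computing the Gamma-limit of the rescaled adversarial risk.
The source condition turns out to be superfluous for continuous densities.
For discontinuous ones, the selection principle of \cite{BS} can fail without it.

Section~\ref{sec:setup} contains the notation, the main results, and two reductions to level sets.
The comparison principle and the dimension-free estimates are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:applications} treats the limit $\eps\to0$.

\section{Setup and main results}\label{sec:setup}

\subsection{Notation}

\paragraph{Balls and dilations}
Unless stated otherwise, $\Omega\subset\R^d$ is open, bounded, and convex.
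We fix an arbitrary norm $\norm{\cdot}$ with dual norm $\norm{\cdot}_*$, and we write $|\cdot|$ for the Euclidean norm.
Distances and Lipschitz constants refer to $\norm{\cdot}$, and $\dist(x,\emptyset)=\infty$.
Balls and complements are relative to $\Omega$, so that $B(x,r):=\{y\in\Omega:\norm{y-x}<r\}$ and $A^c:=\Omega\setminus A$.
For functions and sets we define
\begin{equation*}
 v^{\oplus r}(x):=\sup_{B(x,r)}v,\quad v^{\ominus r}(x):=\inf_{B(x,r)}v,\quad
 A^{\oplus r}:=\{\dist(\cdot,A)<r\},\quad A^{\ominus r}:=\{\dist(\cdot,A^c)\ge r\},
\end{equation*}
with $v^{\oplus0}:=v$.
If $v$ is $L$-Lipschitz, then by convexity $v^{\oplus r}(x)$ is $L$-Lipschitz in $x$ and in $r$.
The gradient of the distance to a nonempty set has dual norm one almost everywhere outside the closure of the set.
In particular, the positive level sets of the distance are null.

\paragraph{Data and risks}
Unless stated otherwise, $\rho_0,\rho_1$ are Borel functions on $\Omega$ which are bounded above and away from zero.
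We identify densities with measures and put $\rho:=\rho_0+\rho_1$ and $\ell:=\log(\rho_1/\rho_0)$.
The normalization $\rho(\Omega)=1$ is assumed only where we say so.
The adversarial $0$-$1$ risk of a Borel set $A\subset\Omega$ is
\begin{equation*}
 R(A):=\rho_0(A^{\oplus\eps})+\rho_1\big((A^c)^{\oplus\eps}\big).
\end{equation*}
For Borel functions $w:\Omega\to\R$, the objective of \eqref{eq:AT} is
\begin{equation*}
 \cR(w):=\int_\Omega\phi_0(w^{\oplus\eps})\rho_0+\phi_1(w^{\ominus\eps})\rho_1\de x,
 \qquad \phi_0(t):=\int_{-\infty}^t\gamma(s)\de s,\quad\phi_1(t):=\int_t^\infty e^{-s}\gamma(s)\de s .
\end{equation*}
Here $\gamma$ is any positive continuous function for which $\phi_0,\phi_1$ are finite on $\R$.
These are proper losses written in terms of logits.
The choice $\gamma(s)=1/(1+e^{-s})$ gives the \emph{cross-entropy} $\phi_0(t)=\log(1+e^t)$, $\phi_1(t)=\log(1+e^{-t})$.
The exponential loss and the Brier score are included as well.

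\paragraph{Total variation denoising}
A \emph{weight} is a Lipschitz function $\omega$ on $\Omega$ with positive infimum.
We set $\TV_\omega(v):=\int_\Omega\omega\de\norm{Dv}_*$ for $v\in BV(\Omega)$, and $\TV_\omega(v):=\infty$ otherwise.
This functional is convex, submodular, and lower semicontinuous in $L^1$, and it satisfies the coarea formula; see \cite{AFP} for the theory of $BV$ functions.
For $f\in L^\infty(\Omega)$ we let
\begin{equation}\label{eq:S}
 S_\omega f:=\argmin_{v\in L^2(\Omega)}\ \frac12\int_\Omega(v-f)^2\omega\de x+2\eps\TV_\omega(v).
\end{equation}
We write $S$ when the weight is clear, and we use continuous representatives whenever they exist.

\subsection{Main results}

Our first result traps every solution of adversarial training between two solutions of \eqref{eq:S}.
Given a weight $\omega$, define the bounded measurable functions
\begin{equation}\label{eq:lpm}
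\begin{aligned}
 \ell^-(x)&:=\essinf_{y\in B(x,2\eps)}\Big[\log\frac{\rho_1(x)}{\rho_0(y)}+(y-x)\cdot\nabla\log\omega(x)\Big],\\
 \ell^+(x)&:=\esssup_{y\in B(x,2\eps)}\Big[\log\frac{\rho_1(y)}{\rho_0(x)}-(y-x)\cdot\nabla\log\omega(x)\Big].
\end{aligned}
\end{equation}
Minimizers of $R$ and $\cR$ exist, see Lemma~\ref{lem:levels}, but they need not be unique.

\begin{theorem}[Comparison principle]\label{thm:comparison}
Let $\eps>0$ and let $\omega$ be any weight.
Every minimizer $A$ of $R$ satisfies, up to null sets,
\begin{equation}\label{eq:compsets}
 \{S_\omega\ell^->0\}\subset A^{\ominus\eps}\subset A^{\oplus\eps}\subset\{S_\omega\ell^+\ge0\}.
\end{equation}
Every minimizer $w$ of $\cR$ satisfies
\begin{equation}\label{eq:compfun}
 S_\omega\ell^-\le w^{\ominus\eps}\le w^{\oplus\eps}\le S_\omega\ell^+\qquad\text{almost everywhere.}
\end{equation}
\end{theorem}

If $\rho_0$ is log-concave, the choice $\omega=\rho_0$ gives $\ell^-\ge\ell$.
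Likewise, if $\rho_1$ is log-concave, $\omega=\rho_1$ gives $\ell^+\le\ell$.
Since $S_\omega$ preserves order, we obtain a statement with no error term.

\begin{corollary}
If $\rho_0$ and $\rho_1$ are log-concave weights, then for every $\eps>0$ and every minimizer $w$ of $\cR$ it holds almost everywhere that
$S_{\rho_0}\ell\le w^{\ominus\eps}\le w^{\oplus\eps}\le S_{\rho_1}\ell$.
\end{corollary}

To compare with a single local problem we take the symmetric choice $\omega:=\sqrt{\rho_0\rho_1}$.
We assume that this is a weight and that there are $L,K\ge0$ with
\begin{align}
 |\ell(y)-\ell(x)|&\le L\norm{y-x}&&\text{for all }x,y\in\Omega,\label{eq:L}\\
 \log\omega(y)&\le\log\omega(x)+(y-x)\cdot\nabla\log\omega(x)+\tfrac K2\norm{y-x}^2&&\text{for a.e. $x$ and all }y\in\Omega.\label{eq:K}
\end{align}
Such constants exist for all positive densities in $C^{1,1}(\overline\Omega)$, and one can take $K=0$ for log-concave classes.
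The local counterpart of $R$ involves the logarithmic mean of the densities:
\begin{equation}\label{eq:T}
 T(A):=\rho_0(A)+\rho_1(A^c)+2\eps\TV_\Lambda(\chi_A),\qquad
 \Lambda:=\int_0^1\rho_0^{1-t}\rho_1^t\de t=\frac{\rho_1-\rho_0}{\log\rho_1-\log\rho_0}.
\end{equation}
The following is the principal result of the paper.

\begin{theorem}[Dimension-free equivalence]\label{thm:main}
Let $\omega=\sqrt{\rho_0\rho_1}$ and assume \eqref{eq:L} and \eqref{eq:K}.
For $\eps>0$ set
\begin{equation*}
 \theta:=L\eps+2K\eps^2,\qquad u:=S_\omega\ell,\qquad U:=\{u>0\},\qquad Z:=\{|u|\le\theta\}.
\end{equation*}
Then $u$ is Lipschitz with constant $\theta/\eps$, and the following hold.
\begin{enumerate}
\item Every minimizer $w$ of $\cR$ satisfies
\begin{equation}\label{eq:sup}
 |w(y)-u(x)|\le\theta\qquad\text{for all }x,y\in\Omega\text{ with }\norm{x-y}\le\eps.
\end{equation}
Every minimizer $A$ of $R$ satisfies $\{u>\theta\}\subset A^{\ominus\eps}\subset A^{\oplus\eps}\subset\{u\ge-\theta\}$.
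\item The optimal adversarial $0$-$1$ risk satisfies
\begin{equation}\label{eq:risk}
 T(U)-\tfrac14\theta\rho(Z)\le\min R\le R(U)\le T(U)+\tfrac12\theta\rho(Z).
\end{equation}
\item For the cross-entropy, if $\rho(\Omega)=1$, then $\cR(u)\le\min\cR+\frac32\theta^2$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:sharp}
Let $\Omega=(-1,1)$, let $L>0$, and let $\eps$ be small.

(a) Take $\ell(x)=Lx$ and $\omega(x)=e^{Kx^2/2}$.
Then $u(x)=(L+2K\eps)x$ on an interval $[-c,c]$ with $c>1/2$, and $u$ is constant on either side of it.
This is certified by the dual field $z$ which equals $1$ on $[-c,c]$ and solves $2\eps(\omega z)'=(u-\ell)\omega$, where $c$ is chosen so that $z(\pm1)=0$.
For $|y|<c-\eps$, estimate \eqref{eq:sup} with $x=y\pm\eps$ forces $w(y)=u(y)$ and holds with equality.
So neither constant in $\theta$ can be reduced.

(b) Take $\ell(x)=L\max\{x,x/2\}$ and $\omega=1$.
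For increasing data, $S$ only truncates near the endpoints.
Thus $u=\ell$ near the origin, while \eqref{eq:compfun} forces $w(x)=\frac12(\ell(x-\eps)+\ell(x+\eps))$ there.
Hence $w(0)-u(0)=\theta/4$, and the order of \eqref{eq:sup} is optimal for $x=y$ as well.

(c) Let $\omega$ be constant with $\rho(\Omega)=1$, and let $\ell$ be a sawtooth with slopes $\pm L$ oscillating between $\pm2L\eps$.
Expanding the cross-entropy gives $\cR(\ell)-\cR(0)=\frac18\int_\Omega(\ell^{\oplus\eps}-\ell^{\ominus\eps})\de x+O(\theta^2)$, which is of order $\theta$.
So part (iii) fails for the log-odds without denoising.
\end{example}

\begin{example}\label{ex:highd}
We compare \eqref{eq:naive} with \eqref{eq:S} in high dimension.
Take the Euclidean norm, $d\ge25$, $\eps=2/d$, $\Omega=\{|x|<3\}$, and constant $\rho$.
Let $\ell=5$ for $|x|\le1$ and $\ell=-1$ for $|x|\ge2$, and let $\ell$ be affine in $|x|$ in between.

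For the $0$-$1$ loss, \eqref{eq:naive} amounts to minimizing $\eps\TV_1(\chi_A)-\int_A\tanh(\ell/2)\de x$.
The same problem results from replacing the nonlocal perimeter by its Gamma-limit.
Let $z(x)=x/2$ for $|x|\le2$ and $z(x)=(3-|x|)x/|x|$ otherwise.
Then $|z|\le1$, $z=0$ on $\partial\Omega$, and $\eps\dive z>\tanh(\ell/2)$.
By the divergence theorem, the only minimizer is the empty set.

Now apply Theorem~\ref{thm:comparison} with $\omega=1$, for which $|\ell^\pm-\ell|\le12\eps=24/d$.
For $b\in\{1,2\}$, the function $S_1(-1+6\chi_{\{|x|<b\}})$ equals $5-2\eps d/b$ on $\{|x|<b\}$; this is the classical radial solution, cf.\ \cite{SC}.
Hence $1\le S_1\ell\le3$ on the unit ball, and every minimizer of $R$ contains this ball.
Moreover, $|w-S_1\ell|\le24/d$, whereas $\ell-w\ge2-24/d$ on the unit ball.
Although this ball has small probability, the example rules out a dimension-free pointwise comparison both with \eqref{eq:naive} and with the unregularized log-odds.
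\end{example}

\begin{remark}[Scope]
The constants $L$ and $K$ are measured in the attack norm, and along a particular family of distributions they may grow with $d$.
Theorem~\ref{thm:main} is most informative when $\theta$ is small.
Theorem~\ref{thm:comparison} involves neither constant, but our proofs of both theorems use the convexity of $\Omega$ and the positivity of the densities.
\end{remark}

For fixed data, the two problems agree more closely on average than \eqref{eq:sup} suggests.

\begin{theorem}[First-order effect of adversarial training]\label{thm:first}
Under the conditions of Theorem~\ref{thm:main}, let $w_\eps$ be any minimizer of $\cR$ and let $u_\eps=S_\omega\ell$, both at budget $\eps$.
Then, as $\eps\to0$,
\begin{equation}\label{eq:littleo}
 \norm{w_\eps-u_\eps}_{L^q(\Omega)}=o(\eps)\qquad\text{for every }1\le q<\infty.
\end{equation}
Furthermore, the following hold.
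\begin{enumerate}
\item If the subdifferential of $\TV_\omega$ at $\ell$ in $L^2(\omega)$ is nonempty and $p$ is its element of least norm, then $(w_\eps-\ell)/(2\eps)\to-p$ in $L^2(\omega)$.
Otherwise $\norm{w_\eps-\ell}_{L^2}/\eps\to\infty$.
\item For the Euclidean norm, on every open set in which $\nabla\ell\ne0$ almost everywhere,
\begin{equation*}
 \omega\,\frac{w_\eps-\ell}{2\eps}\to\dive\Big(\omega\frac{\nabla\ell}{|\nabla\ell|}\Big)\qquad\text{in the sense of distributions.}
\end{equation*}
\end{enumerate}
\end{theorem}

Thus the optimal predictor leaves $\ell$ in the direction of the weighted total variation flow.
For attacks in the maximum norm this is a crystalline flow, which is not covered by a classical first variation of the decision boundary.

Our last result concerns discontinuous densities, in the setting of \cite{BS}.
A \emph{Bayes classifier} is a minimizer of $A\mapsto\rho_0(A)+\rho_1(A^c)$.
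For a set $A$ of finite perimeter, $\partial^*A$ is its reduced boundary in $\Omega$ and $\nu$ its inner normal.
The inner and outer traces of a $BV$ function $f$ on $\partial^*A$ are denoted by $f^\nu$ and $f^{-\nu}$.

\begin{theorem}[Selection without a source condition]\label{thm:selection}
Let $\Omega$ be a bounded Lipschitz domain, not necessarily convex, and let the norm be Euclidean.
Let $\rho_0,\rho_1\in BV(\Omega)\cap L^\infty(\Omega)$ be non-negative with $\essinf\rho>0$.
Then the functionals $J_\eps(A):=\frac1\eps\big(R(A)-\int_\Omega\min\{\rho_0,\rho_1\}\de x\big)$ Gamma-converge in $L^1(\Omega)$ to
\begin{equation*}
 J_0(A):=\begin{dcases}2\int_{\partial^*A}\min\{\rho_0^{-\nu},\rho_1^{\nu}\}\de\cH^{d-1}&\text{if $A$ is a Bayes classifier of finite perimeter,}\\ \infty&\text{otherwise.}\end{dcases}
\end{equation*}
If some Bayes classifier has finite perimeter, then every sequence of minimizers of $R$ with $\eps\to0$ has a subsequence converging in $L^1(\Omega)$ to a minimizer of $J_0$.
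\end{theorem}

The limit suggested in \cite[Section~4.2]{BS} is the restriction to Bayes classifiers of
\begin{equation}\label{eq:BSper}
 \Per(A;\rho_0,\rho_1):=\int_{\partial^*A}\min\{\rho^\nu,\ \rho^{-\nu},\ \rho_0^{-\nu}+\rho_1^\nu\}\de\cH^{d-1}.
\end{equation}
Continuous densities coincide on the reduced boundary of a Bayes classifier, so in that case the two functionals agree and \cite[Theorem~2.5]{BS} holds unconditionally.
In general they have different minimizers.

\begin{example}
Let $\Omega=(0,4)$, and let $(\rho_0,\rho_1)$ take the values $(4,0)$, $(4,4)$, $(3,3)$, $(3,4)$ on the four consecutive unit intervals.
For either functional it suffices to consider the Bayes classifiers $(b,4)$ with $b\in[1,3]$, since the others have at least three boundary points.
The value of \eqref{eq:BSper} is $4$ for $b=1$ and at least $6$ for $b>1$.
The value of $J_0$ is $8$ for $b<2$ and $6$ for $b\ge2$.
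Hence adversarial training never selects the minimizer $(1,4)$ of \eqref{eq:BSper}.
\end{example}

\subsection{Reformulations in terms of level sets}

Both \eqref{eq:AT} and \eqref{eq:S} decouple into problems for sets.
For adversarial training, results of this type are in \cite{BGM,FNW,LT}, and for denoising they are classical \cite{CCCNP}.
We include proofs of the versions we need.
Let $R^s$ be the risk $R$ with $\rho_1$ replaced by $e^{-s}\rho_1$.

\begin{lemma}\label{lem:levels}
The functionals $R^s$ and $\cR$ have minimizers.
A function $w$ minimizes $\cR$ if and only if $\{w>s\}$ minimizes $R^s$ for almost every $s\in\R$.
\end{lemma}

\begin{proof}
Let $(A_k)$ be a minimizing sequence for $R^s$.
Along a subsequence, $\min\{\dist(\cdot,A_k),\eps\}$ and $\min\{\dist(\cdot,A_k^c),\eps\}$ converge uniformly to $1$-Lipschitz functions $f$ and $g$ with $fg=0$.
The set $A:=\{f=0\}$ satisfies $A^{\oplus\eps}\subset\{f<\eps\}$ and $(A^c)^{\oplus\eps}\subset\{g<\eps\}$.
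By Fatou's lemma it minimizes $R^s$.

Both terms of $R^s$ are submodular, and the second is non-increasing in $A$.
So if $s\le t$ and $A,A'$ minimize $R^s,R^t$, respectively, then
\begin{equation*}
 R^s(A\cup A')-R^s(A)\le R^s(A')-R^s(A\cap A')\le R^t(A')-R^t(A\cap A')\le0 .
\end{equation*}
Thus $A\cup A'$ minimizes $R^s$.
Since dilation commutes with unions, we also have
\begin{equation}\label{eq:increasing}
 R^s(G)\le\liminf_{n\to\infty}R^{s_n}(G_n)\qquad\text{whenever }G_n\uparrow G\text{ and }s_n\to s.
\end{equation}
Choose a minimizer $A_q$ of $R^q$ for each rational $q$.
We may take $A_q=\emptyset$ for $q>\sup\ell$ and $A_q=\Omega$ for $q<\inf\ell$.
Then $w_*(x):=\sup\{q:x\in A_q\}$ is bounded.
By the two properties just shown, $\{w_*>s\}=\bigcup_{q>s}A_q$ minimizes $R^s$ for every $s$.

For any $w$ we have $\{w^{\oplus\eps}>s\}=\{w>s\}^{\oplus\eps}$ and $\{w^{\ominus\eps}<s\}\subset\{w\le s\}^{\oplus\eps}\subset\{w^{\ominus\eps}\le s\}$.
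Therefore
\begin{equation}\label{eq:layer}
 \cR(w)=\int_\R\gamma(s)\,R^s(\{w>s\})\de s .
\end{equation}
The lemma follows, because $w_*$ minimizes the integrand for every $s$ and $\cR(w_*)<\infty$.
\end{proof}

For a weight $\omega$ and $f\in L^\infty(\Omega)$, put
\begin{equation*}
 \cE(v;f):=2\eps\TV_\omega(v)-\int_\Omega fv\,\omega\de x,\qquad v:\Omega\to[0,1]\text{ measurable}.
\end{equation*}

\begin{lemma}\label{lem:ROF}
The function $\chi_{\{Sf>0\}}$ minimizes $\cE(\cdot;f)$, and every minimizer $v$ satisfies $\chi_{\{Sf>0\}}\le v\le\chi_{\{Sf\ge0\}}$ almost everywhere.
The map $S$ is odd, commutes with the addition of constants, preserves order, and preserves integrals against $\omega$.
\end{lemma}

\begin{proof}
Oddness and the statement on constants are immediate, and truncation shows that $Sf$ is bounded.
As $\TV_\omega$ is convex and one-homogeneous, the optimality condition of \eqref{eq:S} reads
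\begin{equation}\label{eq:EL}
 \int_\Omega(f-Sf)v\,\omega\de x\le2\eps\TV_\omega(v)\quad\text{for all }v\in L^2(\Omega),\quad\text{with equality for }v=Sf.
\end{equation}
Taking $v=\pm1$ shows that integrals are preserved.
By the coarea formula, equality holds for $v=\chi_{\{Sf>s\}}$ for almost every $s$, and then for $s=0$ by lower semicontinuity.
Hence
$\cE(v;f)\ge-\int(Sf)v\,\omega\ge-\int(Sf)_+\omega$, with equality throughout for $v=\chi_{\{Sf>0\}}$.
This proves the first sentence.

Let $f\le f'$, $G=\{Sf>0\}$, and $G'=\{Sf'>0\}$.
Submodularity gives $\cE(\chi_{G\cap G'};f)+\cE(\chi_{G\cup G'};f')\le\cE(\chi_G;f)+\cE(\chi_{G'};f')$.
So $\chi_{G\cap G'}$ minimizes $\cE(\cdot;f)$, and $G\subset G'$ up to a null set.
Adding constants yields $Sf\le Sf'$.
\end{proof}

\section{Comparison and equivalence}\label{sec:proofs}

\subsection{Interpolation with bounded displacement}

We need McCann's interpolation inequality \cite{McCann} for a plan whose displacements lie in a prescribed ball.
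The proof adapts the standard argument for strictly convex costs, cf.\ \cite[Chapters~8 and~11]{Villani}.
We give it in full since the norm need not be smooth or strictly convex.

\begin{lemma}\label{lem:interpolation}
Let $\alpha\le\rho_1$ and $\beta\le\rho_0$ be measures on $\Omega$ which have a coupling concentrated on $\{\norm{x-y}\le r\}$.
Then they have such a coupling $\pi$ for which
\begin{equation}\label{eq:interpolation}
 \int\frac{g((1-t)x+ty)}{\rho_1(x)^{1-t}\rho_0(y)^t}\de\pi(x,y)\le\int_{\R^d}g\de z
\end{equation}
for all $t\in(0,1)$ and all Borel functions $g\ge0$.
\end{lemma}

\begin{proof}
Extend $\rho_0$ and $\rho_1$ by $1$ outside $\Omega$.
In the first three steps we prove \eqref{eq:interpolation} for a coupling $\pi$ which minimizes $\int c(y-x)\de\pi$, where $c\in C^2(\R^d)$ has positive definite Hessian.
Its support $\Gamma$ is compact and $c$-cyclically monotone \cite[Theorem~5.10]{Villani}.
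This means that
\begin{equation}\label{eq:cyclic}
 \sum_{i=1}^n c(y_i-x_i)\le\sum_{i=1}^nc(y_{i+1}-x_i)\qquad\text{for }(x_i,y_i)\in\Gamma,\quad y_{n+1}:=y_1.
\end{equation}
Fix $t$, and let $e(x,y):=(1-t)x+ty$ and $\Sigma:=e(\Gamma)$.

\textbf{Step 1: The intermediate point determines the endpoints.}
Let $(x,y)$ and $(x+\xi,y+\zeta)$ belong to $\Gamma$.
For $n=2$, \eqref{eq:cyclic} says that $\xi\cdot M\zeta\ge0$, where $M:=\int_0^1\!\int_0^1D^2c(y-x+\sigma\zeta-\tau\xi)\de\sigma\de\tau$.
With $h:=(1-t)\xi+t\zeta$ we get
\begin{equation*}
 h\cdot Mh\ge(1-t)^2\,\xi\cdot M\xi+t^2\,\zeta\cdot M\zeta .
\end{equation*}
The eigenvalues of $M$ lie in a fixed compact subset of $(0,\infty)$.
Therefore $e:\Gamma\to\Sigma$ has a Lipschitz inverse $(X,Y)$, which we extend to a Lipschitz map on $\R^d$.

\textbf{Step 2: The Jacobians.}
Let $z\in\Sigma$ be a density point of $\Sigma$ at which $X$ and $Y$ are differentiable.
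Put $P:=DX(z)$, $Q:=DY(z)$, and now $M:=D^2c(Y(z)-X(z))$.
For every $h\in\R^d$ there are points $z+\lambda h+o(\lambda)$ in $\Sigma$ as $\lambda\downarrow0$.
It follows that $(1-t)P+tQ=I$.

Insert into \eqref{eq:cyclic} the points of $\Gamma$ which correspond in this way to $h_1,\dots,h_n$, and expand $c$ around $Y(z)-X(z)$.
The terms of order zero and one cancel exactly.
Dividing by $\lambda^2$ and letting $\lambda\downarrow0$ gives
\begin{equation*}
 \sum_{i=1}^n Ph_i\cdot MQ(h_{i+1}-h_i)\le0,\qquad h_{n+1}:=h_1 .
\end{equation*}
So the linear map $Q^TMP$ is cyclically monotone.
It is therefore the gradient of a convex function, hence symmetric and positive semidefinite.
Since $tQ^TMP=MP-(1-t)P^TMP$, the matrix $MP$ is symmetric too.
Thus $P$ is self-adjoint for the scalar product defined by $M$, and it has a basis of eigenvectors with real eigenvalues $p_j$.
These are also eigenvectors of $Q$, with eigenvalues $q_j$ such that $(1-t)p_j+tq_j=1$ and $p_jq_j\ge0$.
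Hence $p_j,q_j\ge0$, and the inequality of arithmetic and geometric means yields
\begin{equation}\label{eq:det}
 |\det P|^{1-t}\,|\det Q|^t\le1 .
\end{equation}

\textbf{Step 3: The intermediate density.}
Let $\mu_t:=e_\sharp\pi$.
For compact $C\subset\Sigma$, the area formula gives
\begin{equation*}
 \mu_t(C)\le\alpha(X(C))\le\int_C\rho_1(X)\,|\det DX|\de z,\qquad
 \mu_t(C)\le\beta(Y(C))\le\int_C\rho_0(Y)\,|\det DY|\de z .
\end{equation*}
So $\mu_t$ has a density which is bounded by both integrands.
By \eqref{eq:det}, this density is at most $\rho_1(X)^{1-t}\rho_0(Y)^t$.
Since $\pi=(X,Y)_\sharp\mu_t$, inequality \eqref{eq:interpolation} follows.

\textbf{Step 4: The constraint.}
Let $(\xi_j)_{j\ge1}$ be dense in the dual unit ball, and put $c_\infty(v):=\sum_j2^{-j}(\xi_j\cdot v-r)_+^3$.
This function is convex, of class $C^2$, and zero exactly on $\{\norm v\le r\}$.
Let $\pi_k$ be optimal for the cost $c_\infty(v)+|v|^2/k$.
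By hypothesis, $\int c_\infty(y-x)\de\pi_k\to0$.
Hence a subsequence converges weakly to a coupling $\pi$ concentrated on $\{\norm{x-y}\le r\}$.

All these couplings have the same marginals.
We can approximate $\rho_1^{t-1}$ in $L^1(\alpha)$ and $\rho_0^{-t}$ in $L^1(\beta)$ by uniformly bounded continuous functions.
So \eqref{eq:interpolation} passes to the limit for every $t$ and every non-negative $g\in C_c(\R^d)$.
Being an inequality between measures, it then holds for Borel $g\ge0$.
\end{proof}

\subsection{The comparison principle}

The next proposition is the point at which the nonlocal problem becomes local.
It says that intersecting a set with $A^{\ominus\eps}$ never increases the local energy.

\begin{proposition}\label{prop:local}
Let $A$ minimize $R$, let $E:=A^{\ominus\eps}$, and let $\omega$ be a weight.
Then every set $G\subset\Omega$ of finite perimeter satisfies $\cE(\chi_{G\cap E};\ell^-)\le\cE(\chi_G;\ell^-)$.
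\end{proposition}

\begin{proof}
Put $r:=2\eps$, $F:=(A^{\oplus\eps})^c$, and $\delta:=\dist(\cdot,E)$.
As $E$ is closed in $\Omega$, we have $E=\{\delta=0\}$.
Moreover, $\delta\ge r$ on $F$.
Indeed, if $x\in E$ and $y\in F$ had distance less than $2\eps$, their midpoint would belong to both $A$ and $A^c$.

\textbf{Step 1: A transport plan.}
For closed $D\subset\overline\Omega$, let $D_r$ be its closed $r$-neighborhood.
The competitor $A':=A\cup(D\cap\Omega)^{\oplus\eps}$ satisfies $(A')^{\ominus\eps}\supset E\cup(D\cap\Omega)$ and $(A')^{\oplus\eps}\subset A^{\oplus\eps}\cup D_r$.
Since $R(A)\le R(A')$, we obtain
\begin{equation}\label{eq:Hall}
 \rho_1(D\cap E^c)\le\rho_0(D_r\cap F).
\end{equation}
We use Strassen's theorem \cite[Theorem~11]{Strassen}: two finite measures of equal mass on compact metric spaces have a coupling concentrated on a given closed relation, provided that the first measure of each closed set is at most the second measure of the set of points related to it.
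Add to $\rho_1|_{E^c}$ an isolated point of mass $\rho_0(F)-\rho_1(E^c)\ge0$ which is related to everything, apply the theorem, and then discard this point.
By \eqref{eq:Hall}, we get a coupling of $\alpha:=\rho_1|_{E^c}$ with some $\beta\le\rho_0|_F$ which is concentrated on $\{\norm{x-y}\le r\}$.

Let $\pi$ be the coupling provided by Lemma~\ref{lem:interpolation}, and put $\tilde\pi:=\rho_1(x)^{-1}\pi$.
The first marginal of $\tilde\pi$ is the Lebesgue measure on $E^c$.

\textbf{Step 2: Differentiation at time zero.}
For $\pi$-almost every $(x,y)$, the point $x_t:=(1-t)x+ty$ lies in $\Omega$ and satisfies $\delta(x_t)\ge\delta(y)-(1-t)r\ge tr$.
Let $\psi:\Omega\to[0,1]$ be Lipschitz and $g:=\psi\omega$.
Applying \eqref{eq:interpolation} to $g\chi_{\{\delta\ge tr\}}$, extended by zero, gives
\begin{equation*}
 \int g(x_t)\Big(\frac{\rho_1(x)}{\rho_0(y)}\Big)^t\de\tilde\pi\le\int_{\{\delta\ge tr\}}g\de x .
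\end{equation*}
We subtract this from the identity $\int g(x)\de\tilde\pi=\int_{\{\delta>0\}}g\de x$ and find
\begin{equation}\label{eq:quotient}
 \frac1t\int_{\{0<\delta<tr\}}g\de x\le\int\frac1t\Big[g(x)-g(x_t)\Big(\frac{\rho_1(x)}{\rho_0(y)}\Big)^t\Big]\de\tilde\pi .
\end{equation}
The integrand on the right is bounded uniformly in $t$, and $\psi,\omega$ are differentiable at $\tilde\pi$-almost every $x$.
As $t\downarrow0$, the right-hand side therefore tends to
\begin{equation*}
 -\int\Big((y-x)\cdot\nabla\psi(x)+\psi(x)\Big[\log\frac{\rho_1(x)}{\rho_0(y)}+(y-x)\cdot\nabla\log\omega(x)\Big]\Big)\omega(x)\de\tilde\pi .
\end{equation*}
The expression in square brackets is at least $\ell^-(x)$ for $\tilde\pi$-almost every $(x,y)$.
To see this, note that $\beta$-almost every $y$ is a Lebesgue point of $\log\rho_0$, and that the convex set $B(x,r)$ has positive density at each point of its closure.
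Consequently,
\begin{equation}\label{eq:strip}
 \limsup_{t\downarrow0}\frac1t\int_{\{0<\delta<tr\}}\psi\,\omega\de x\le\int_{E^c}\big(r\norm{\nabla\psi}_*-\ell^-\psi\big)\omega\de x .
\end{equation}

\textbf{Step 3: Conclusion.}
The Lipschitz functions $\psi_t:=\psi\,(1-\delta/(tr))_+$ converge pointwise to $\psi\chi_E$.
Almost everywhere they satisfy
\begin{equation*}
 r\norm{\nabla\psi_t}_*\le r\norm{\nabla\psi}_*\,\chi_{\{\delta<tr\}}+\tfrac1t\,\psi\,\chi_{\{0<\delta<tr\}}.
\end{equation*}
Lower semicontinuity and \eqref{eq:strip} give
\begin{equation*}
 r\TV_\omega(\psi\chi_E)\le r\TV_\omega(\psi)-\int_{E^c}\ell^-\psi\,\omega\de x,
\end{equation*}
that is, $\cE(\psi\chi_E;\ell^-)\le\cE(\psi;\ell^-)$.
By strict approximation and Reshetnyak's continuity theorem \cite{AFP}, there are Lipschitz functions $\psi^k:\Omega\to[0,1]$ with $\psi^k\to\chi_G$ in $L^1$ and $\TV_\omega(\psi^k)\to\TV_\omega(\chi_G)$.
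Using lower semicontinuity once more on the left-hand side completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comparison}]
Let $G:=\{S\ell^->0\}$.
By Lemma~\ref{lem:ROF} and Proposition~\ref{prop:local}, the characteristic function of $G\cap A^{\ominus\eps}$ minimizes $\cE(\cdot;\ell^-)$.
The same lemma then shows that $G\subset A^{\ominus\eps}$ up to a null set.
Exchanging the classes replaces $A$ by $A^c$ and $\ell^-$ by $-\ell^+$.
This gives $\{S\ell^+<0\}\subset(A^c)^{\ominus\eps}=(A^{\oplus\eps})^c$ and proves \eqref{eq:compsets}.

Replacing $\rho_1$ by $e^{-s}\rho_1$ replaces $\ell^\pm$ by $\ell^\pm-s$.
By Lemma~\ref{lem:levels}, for almost every $s$ we therefore have, up to null sets,
\begin{equation*}
 \{S\ell^->s\}\subset\{w>s\}^{\ominus\eps}\subset\{w^{\ominus\eps}\ge s\},\qquad
 \{w^{\oplus\eps}>s\}=\{w>s\}^{\oplus\eps}\subset\{S\ell^+\ge s\}.
\end{equation*}
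A countable dense set of such $s$ yields \eqref{eq:compfun}.
\end{proof}

\subsection{Estimate for the minimizers}

From here until the end of Section~\ref{ssec:first}, $\omega=\sqrt{\rho_0\rho_1}$ and \eqref{eq:L}, \eqref{eq:K} are in force.
Since $\rho_0=\omega e^{-\ell/2}$ and $\rho_1=\omega e^{\ell/2}$, inserting \eqref{eq:K} into \eqref{eq:lpm} gives
\begin{equation}\label{eq:lpmbound}
 \ell^-\ge\tfrac12(\ell+\ell^{\ominus2\eps})-2K\eps^2\ge\ell-\theta,\qquad
 \ell^+\le\tfrac12(\ell+\ell^{\oplus2\eps})+2K\eps^2\le\ell+\theta .
\end{equation}

We first use the comparison principle to obtain information on the local problem.
For constant weights, preservation of Lipschitz bounds in convex domains is known, see \cite{CCN,Mercier}.

\begin{lemma}\label{lem:commute}
Let $f$ be Lipschitz with constant $L_f$.
Then $Sf$ is Lipschitz with constant $L_f+2K\eps$, and
\begin{equation}\label{eq:commute}
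 (Sf)^{\oplus a}\le S(f^{\oplus a})+2K\eps a\qquad\text{for every }a>0 .
\end{equation}
\end{lemma}

\begin{proof}
Fix $h>0$ and put $t:=h/(2\eps)$.
Let $w$ minimize $\cR$ for the densities $\omega e^{-tf/2}$ and $\omega e^{tf/2}$ at the budget $t\eps=h/2$.
At this budget, the solution of \eqref{eq:S} with datum $tg$ is $tSg$, where $S$ still refers to the budget $\eps$.
If $\norm{x-x'}<h$, evaluating $w$ at the midpoint shows that $w^{\ominus h/2}(x)\le w^{\oplus h/2}(x')$.
Apply \eqref{eq:compfun} and \eqref{eq:lpmbound} to this problem and divide by $t$.
For $x,x'$ outside a null set with $\norm{x-x'}<h$, we obtain
\begin{equation}\label{eq:twopoint}
 S\Big(\frac{f+f^{\ominus h}}2\Big)(x)\le S\Big(\frac{f+f^{\oplus h}}2\Big)(x')+2K\eps h .
\end{equation}
By Lemma~\ref{lem:ROF} this implies $Sf(x)-Sf(x')\le(L_f+2K\eps)h$.
Taking all rational $h$ proves the Lipschitz bound.
In particular, both sides of \eqref{eq:twopoint} are continuous, and the exceptional null set can be dropped.

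Now let $h=a/n$, $f_j:=f^{\oplus jh}$, and $v_j:=S(\frac12(f_{j-1}+f_j))$.
For $j\ge1$ we have $f_j^{\ominus h}\ge f_{j-1}$ and $f_j^{\oplus h}\le f_{j+1}$.
So \eqref{eq:twopoint} for $f_j$ gives $v_j(x)\le v_{j+1}(x')+2K\eps h$ whenever $\norm{x-x'}<h$.
If $\norm{x-x'}<a$, we divide the segment from $x$ to $x'$ into $n$ equal parts and find
\begin{equation*}
 Sf(x)\le v_1(x)\le v_{n+1}(x')+2K\eps a\le S(f^{\oplus a})(x')+L_fh+2K\eps a .
\end{equation*}
Letting $n\to\infty$ proves \eqref{eq:commute}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(i)}]
By Lemma~\ref{lem:commute}, $u$ has Lipschitz constant $\theta/\eps$.
By \eqref{eq:lpmbound} and Lemma~\ref{lem:ROF}, $S\ell^-\ge u-\theta$ and $S\ell^+\le u+\theta$.
Fix $y\in\Omega$.
Then \eqref{eq:compfun} gives $|w(y)-u(x)|\le\theta$ for almost every $x\in B(y,\eps)$, and \eqref{eq:sup} follows by continuity of $u$.
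The inclusions for $A$ hold up to null sets by \eqref{eq:compsets}.
They hold exactly, because $\{u>\theta\}\setminus A^{\ominus\eps}$ and $A^{\oplus\eps}\cap\{u<-\theta\}$ are open.
\end{proof}

\subsection{Estimate for the risk}

We express the adversarial risk as an average of local energies of parallel sets.
For $|a|\le\eps$ put
\begin{equation*}
 \omega_a:=\omega\,e^{a\ell/(2\eps)},\qquad\cE_a(G):=2\eps\TV_{\omega_a}(\chi_G)-\int_G\ell\,\omega_a\de x .
\end{equation*}
Then $\omega_{-\eps}=\rho_0$, $\omega_\eps=\rho_1$, and $\omega_a+\omega_{-a}\le\rho$.
The average of $\omega_a$ over $a\in(-\eps,\eps)$ is $\Lambda$, and $\ell\Lambda=\rho_1-\rho_0$.
Hence
\begin{equation}\label{eq:Tavg}
 T(G)=\rho_1(\Omega)+\frac1{2\eps}\int_{-\eps}^\eps\cE_a(G)\de a .
\end{equation}

\begin{lemma}\label{lem:parallel}
For a Borel set $A$, let $\sigma_A:=\dist(\cdot,A^c)-\dist(\cdot,A)$ and $A_a:=\{\sigma_A>a\}$.
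Then
\begin{equation}\label{eq:Ravg}
 R(A)=\rho_1(\Omega)+\frac1{2\eps}\int_{-\eps}^\eps\cE_a(A_a)\de a+\omega(\{\sigma_A=0\}).
\end{equation}
\end{lemma}

\begin{proof}
For $A=\emptyset$ and $A=\Omega$ this is \eqref{eq:Tavg}.
Otherwise $\sigma:=\sigma_A$ is Lipschitz, and $\norm{\nabla\sigma}_*=\chi_{\{\sigma\ne0\}}$ almost everywhere.
The coarea formula gives
\begin{equation*}
 \int_{-\eps}^\eps\TV_{\omega_a}(\chi_{A_a})\de a=\int_{\{0<|\sigma|<\eps\}}\omega_{\sigma(x)}(x)\de x .
\end{equation*}
We have $\partial_a\omega_a=\ell\omega_a/(2\eps)$, $\{\sigma>-\eps\}=A^{\oplus\eps}$, and $\{\sigma\ge\eps\}=A^{\ominus\eps}$.
By Fubini's theorem,
\begin{equation*}
 \frac1{2\eps}\int_{-\eps}^\eps\int_{A_a}\ell\,\omega_a\de x\de a
 =\int_{\{|\sigma|<\eps\}}\omega_{\sigma(x)}(x)\de x+\rho_1(A^{\ominus\eps})-\rho_0(A^{\oplus\eps}).
\end{equation*}
Subtracting the two identities proves \eqref{eq:Ravg}.
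\end{proof}

The next lemma transfers minimality from the weight $\omega$ to the weights $\omega_a$.

\begin{lemma}\label{lem:weight}
Let $G,G'$ have finite perimeter and let $b\in\R$.
Suppose that $\cE(\chi_G;\ell+b)\le\cE(v;\ell+b)$ whenever $\chi_{G\cap G'}\le v\le\chi_{G\cup G'}$.
Then
\begin{equation*}
 \cE_a(G)\le\cE_a(G')+(|b|+|a|L)\,\omega_a(G\triangle G')\qquad\text{for }|a|\le\eps.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\psi:=c\,e^{a\ell/(2\eps)}$, with $c>0$ so small that $\psi\le1$.
Then $2\eps\norm{\nabla\psi}_*\le|a|L\psi$.
For $v:=\psi\chi_{G'}+(1-\psi)\chi_G$, the product rule gives
\begin{equation*}
 \TV_\omega(v)\le\TV_\omega(\chi_G)+c\TV_{\omega_a}(\chi_{G'})-c\TV_{\omega_a}(\chi_G)+\int_{G\triangle G'}\norm{\nabla\psi}_*\,\omega\de x .
\end{equation*}
Insert this in the hypothesis and divide by $c$.
\end{proof}

To bound $R(U)$ from above, we need to know that dilating $U$ cannot create much energy.

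\begin{lemma}\label{lem:dilate}
Let $0<a<\eps$, $G:=U^{\oplus a}$, and $b:=a\theta/\eps$.
Then $\cE(\chi_G;\ell+b)\le\cE(v;\ell+b)$ whenever $0\le v\le\chi_G$.
In particular, $G$ has finite perimeter.
\end{lemma}

\begin{proof}
We may assume that $U\ne\emptyset$.
Put $\delta:=\dist(\cdot,U)$ and
\begin{equation*}
 f_k:=\ell-k\delta,\qquad g_k:=\ell+b-k(\delta-a)_+,\qquad k\in\mathbb N .
\end{equation*}
For $s>0$, the function $\chi_{\{u>s\}}$ minimizes $\cE(\cdot;\ell-s)$.
It also minimizes $\cE(\cdot;f_k-s)$, since $f_k\le\ell$ with equality on $U$.
By Lemma~\ref{lem:ROF} and continuity, $Sf_k\ge s$ on $\{u>s\}$.
Hence $Sf_k>0$ on $U$.
Because $f_k^{\oplus a}+2K\eps a\le g_k$, inequality \eqref{eq:commute} shows that $G\subset G_k:=\{Sg_k>0\}$.
For $0\le v\le\chi_G$, Lemma~\ref{lem:ROF} gives
\begin{equation*}
 \cE(\chi_{G_k};\ell+b)+k\int_{G_k}(\delta-a)_+\,\omega\de x=\cE(\chi_{G_k};g_k)\le\cE(v;g_k)=\cE(v;\ell+b).
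\end{equation*}
The choice $v=0$ shows that $\int_{G_k}(\delta-a)_+\de x\to0$.
As $\{\delta=a\}$ is null, $\chi_{G_k}\to\chi_G$ in $L^1$.
The claim follows from lower semicontinuity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\,\textup{(ii)} and \textup{(iii)}]
\textbf{Step 1: Lower bound.}
Since $\chi_U$ minimizes $\cE(\cdot;\ell)$, Lemma~\ref{lem:weight} with $b=0$ gives
\begin{equation}\label{eq:Umin}
 \cE_a(U)\le\cE_a(G')+|a|L\,\omega_a(U\triangle G')
\end{equation}
for every $G'$ of finite perimeter.
Let $A$ minimize $R$.
By part (i), $U\triangle A_a\subset Z$ for $|a|<\eps$.
We use \eqref{eq:Umin} with $G'=A_a$ and average over $a$.
By \eqref{eq:Tavg}, \eqref{eq:Ravg}, and $\omega_a+\omega_{-a}\le\rho$,
\begin{equation*}
 T(U)\le R(A)+\frac{L\rho(Z)}{2\eps}\int_0^\eps a\de a\le\min R+\tfrac14\theta\rho(Z).
\end{equation*}

\textbf{Step 2: Upper bound at a regular level.}
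Call $s$ \emph{regular} if $\{u=s\}$ is null and contains no local minimum point of $u$.
A function on $\Omega$ has at most countably many local minimum values, so all but countably many levels are regular.
Assume in this step that $0$ is regular.
Then $\{\sigma_U=0\}\subset\{u=0\}$ is null.
Let $U_a=\{\sigma_U>a\}$.
The Lipschitz bound for $u$ gives $U_a\triangle U\subset Z$ for $|a|<\eps$.
We claim that
\begin{equation}\label{eq:upperclaim}
 \cE_a(U_a)\le\cE_a(U)+\frac{2|a|\theta}\eps\,\omega_a(Z)\qquad\text{for }0<|a|<\eps .
\end{equation}
For $a<0$ we have $U_a=U^{\oplus|a|}\supset U$, and \eqref{eq:upperclaim} follows from Lemmas~\ref{lem:dilate} and~\ref{lem:weight} together with $L\le\theta/\eps$.
For $a>0$, regularity implies that $\{u<0\}$ is dense in $U^c$, so $U_a^c=\{u<0\}^{\oplus a}$ up to a null set.
Apply Lemma~\ref{lem:dilate} with the classes exchanged and pass to complements.
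This shows that $\chi_{U_a}$ minimizes $\cE(\cdot;\ell-a\theta/\eps)$ among all $v$ with $\chi_{U_a}\le v\le1$.
Since $U_a\subset U$, Lemma~\ref{lem:weight} again gives \eqref{eq:upperclaim}.
Averaging over $a$, we conclude that
\begin{equation*}
 R(U)\le T(U)+\frac{\theta\rho(Z)}{\eps^2}\int_0^\eps a\de a=T(U)+\tfrac12\theta\rho(Z).
\end{equation*}

\textbf{Step 3: Upper bound in general.}
Replacing $\rho_1$ by $e^{-s}\rho_1$ multiplies $\omega$ by a constant, replaces $u$ by $u-s$, and leaves $\theta$ unchanged.
Denote the corresponding objects by $T^s$, $U^s=\{u>s\}$, and $Z^s=\{|u-s|\le\theta\}$.
For regular $s>0$, Step 2 and the average of \eqref{eq:Umin} at level $s$ with $G'=U$ give
\begin{equation*}
 R^s(U^s)\le T^s(U^s)+\tfrac12\theta\rho(Z^s)\le T^s(U)+\theta\rho(U\setminus U^s)+\tfrac12\theta\rho(Z^s).
\end{equation*}
As $s\downarrow0$ we have $U^s\uparrow U$, $T^s(U)\to T(U)$, and $\limsup\rho(Z^s)\le\rho(Z)$.
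Together with \eqref{eq:increasing}, this completes the proof of \eqref{eq:risk}.

\textbf{Step 4: The cross-entropy.}
In this case $\gamma(s)\le1$ and $e^{-s}\gamma(s)\le1$.
We apply \eqref{eq:risk} at every level and use \eqref{eq:layer} and Lemma~\ref{lem:levels} to get
\begin{equation*}
 \cR(u)-\min\cR\le\tfrac34\theta\int_\R\gamma(s)\,(\rho_0+e^{-s}\rho_1)(Z^s)\de s
 \le\tfrac34\theta\int_\R\rho(Z^s)\de s=\tfrac32\theta^2 .\qedhere
\end{equation*}
\end{proof}

\section{Applications and asymptotics}\label{sec:applications}

\subsection{First-order effect of adversarial training}\label{ssec:first}

The two outer functions in \eqref{eq:compfun} differ by an amount of order $\eps$.
However, they bound the attacked values $w^{\ominus\eps}$ and $w^{\oplus\eps}$, and to first order the attack accounts for the whole difference.
This leaves only room of order $o(\eps)$ for $w$ itself.

\begin{proof}[Proof of Theorem~\ref{thm:first}]
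We write $w$ and $u$ for $w_\eps$ and $u_\eps$.

\textbf{Step 1: Common barriers.}
Define
\begin{equation*}
 f^+:=\max\big\{\ell^{\oplus\eps},\tfrac12(\ell+\ell^{\oplus2\eps})\big\}+2K\eps^2,\qquad
 f^-:=\min\big\{\ell^{\ominus\eps},\tfrac12(\ell+\ell^{\ominus2\eps})\big\}-2K\eps^2 .
\end{equation*}
The functions $V^\pm:=Sf^\pm$ are Lipschitz, and $|V^\pm-u|\le\theta$.
For both $v=w$ and $v=u$ we have $V^-\le v^{\ominus\eps}$ and $v^{\oplus\eps}\le V^+$ almost everywhere.
For $w$ this follows from \eqref{eq:compfun} and \eqref{eq:lpmbound}.
For $u$ it follows from \eqref{eq:commute} applied to $\pm\ell$.
Since $V^\pm$ are continuous,
\begin{equation}\label{eq:band}
 (V^-)^{\oplus\eps}\le v\le(V^+)^{\ominus\eps}\qquad\text{for }v\in\{u,w\}.
\end{equation}

\textbf{Step 2: The gap between the barriers.}
For Lipschitz $V$, $\norm e\le1$, and small $h>0$, we have $V^{\oplus(a+h)}(x)\ge V^{\oplus a}(x+he)$.
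Hence $\partial_aV^{\oplus a}\ge\norm{\nabla V^{\oplus a}}_*$ almost everywhere, and
\begin{equation*}
 \int_\Omega(V^{\oplus\eps}-V)\,\omega\de x\ge\int_0^\eps\TV_\omega(V^{\oplus a})\de a .
\end{equation*}
We apply this to $V^-$ and $-V^+$.
By \eqref{eq:band}, the functions $(V^-)^{\oplus a}$ and $(V^+)^{\ominus a}$ are within $\theta$ of $u$ for $0<a<\eps$.
As $S$ preserves integrals against $\omega$, it follows that
\begin{equation}\label{eq:gap}
 \int_\Omega|w-u|\,\omega\de x\le\int_\Omega(f^+-f^-)\,\omega\de x-2\eps\inf\{\TV_\omega(v):\norm{v-u}_{L^\infty}\le\theta\}.
\end{equation}
As $\eps\to0$, Rademacher's theorem shows that $(f^+-f^-)/(2\eps)\to\norm{\nabla\ell}_*$ almost everywhere and boundedly.
So the first term on the right is $2\eps\TV_\omega(\ell)+o(\eps)$.
Testing \eqref{eq:S} with $\ell$ shows that $u\to\ell$ in $L^2$.
By lower semicontinuity, the infimum in \eqref{eq:gap} is at least $\TV_\omega(\ell)-o(1)$.
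This proves \eqref{eq:littleo} for $q=1$, and interpolation with \eqref{eq:sup} gives the other exponents.

\textbf{Step 3: The derivative.}
By \eqref{eq:littleo}, it suffices to study $p_\eps:=(\ell-u)/(2\eps)$.
This is the Yosida approximation of the subdifferential of $\TV_\omega$ in $L^2(\omega)$, evaluated at $\ell$.
By \cite[Proposition~2.6]{Brezis}, it converges strongly to the element of least norm if the subdifferential is nonempty, and its norm diverges otherwise.
This proves (i).

For (ii), the equality case of \eqref{eq:EL} gives
$\int p_\eps\ell\,\omega\ge\int p_\eps u\,\omega=\TV_\omega(u)\ge\TV_\omega(\ell)-o(1)$.
Let $\varphi$ be a test function on whose support $\nabla\ell\ne0$ almost everywhere.
Taking $v=\ell+\tau\varphi$ in \eqref{eq:EL}, we find
\begin{equation*}
 \limsup_{\eps\to0}\ \tau\!\int_\Omega p_\eps\varphi\,\omega\de x\le\TV_\omega(\ell+\tau\varphi)-\TV_\omega(\ell)\qquad\text{for all }\tau\in\R .
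\end{equation*}
Divide by $|\tau|$ and let $\tau\to0$ from both sides.
This shows that $\int p_\eps\varphi\,\omega\de x\to\int\omega\frac{\nabla\ell}{|\nabla\ell|}\cdot\nabla\varphi\de x$.
\end{proof}

\begin{remark}
If $\ell$ is not constant, the inequality $\int p_\eps\ell\,\omega\ge\TV_\omega(\ell)-o(1)$ shows that $\norm{u_\eps-\ell}_{L^1}\ge c\eps$ for small $\eps$.
Hence $\norm{w_\eps-u_\eps}_{L^1}=o(\norm{w_\eps-\ell}_{L^1})$: the error of the local model is negligible compared with the effect that it describes.
\end{remark}

\subsection{Selection of Bayes classifiers}

We now work under the hypotheses of Theorem~\ref{thm:selection}; the proof does not use Section~\ref{sec:proofs}.
We need \cite[Theorems~2.1 and~2.3]{BS} for two equal densities.
These theorems imply the following.
Let $m\in BV(\Omega)\cap L^\infty(\Omega)$ have positive essential infimum, and let $P_\eps(A):=\frac1\eps m(A^{\oplus\eps}\setminus A^{\ominus\eps})$.
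If $P_\eps(A_\eps)$ is bounded along a sequence $\eps\to0$, then a subsequence of $A_\eps$ converges in $L^1$ to a set of finite perimeter.
Moreover, if $A_\eps\to A$ in $L^1$ and $A$ has finite perimeter, then
\begin{equation}\label{eq:BSliminf}
 \liminf_{\eps\to0}P_\eps(A_\eps)\ge2\int_{\partial^*A}\min\{m^\nu,m^{-\nu}\}\de\cH^{d-1}.
\end{equation}
In \cite{BS} this is proved with essential suprema and infima, which can only decrease $P_\eps$ and $J_\eps$.
The lower bound below applies to that version too, so Theorem~\ref{thm:selection} holds for either convention.

\begin{proof}[Proof of Theorem~\ref{thm:selection}]
\textbf{Step 1: Compactness and liminf bound.}
Put $m:=\max\{\rho_0,\rho_1\}$.
Since $\rho-\min\{\rho_0,\rho_1\}=m$, we have
\begin{equation*}
 \eps J_\eps(A)=m(\Omega)-\rho_1(A^{\ominus\eps})-\rho_0\big((A^{\oplus\eps})^c\big)\ge m(A^{\oplus\eps}\setminus A^{\ominus\eps})=\eps P_\eps(A).
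\end{equation*}
So a sequence with bounded $J_\eps$ is precompact, and each limit $A$ has finite perimeter.
As $R$ dominates the non-adversarial risk, $A$ is a Bayes classifier.
Thus $m=\rho_1$ almost everywhere on $A$ and $m=\rho_0$ almost everywhere on $A^c$.
It follows that $m^\nu=\rho_1^\nu$ and $m^{-\nu}=\rho_0^{-\nu}$ on $\partial^*A$, and \eqref{eq:BSliminf} is the required lower bound.

\textbf{Step 2: A candidate for the recovery sequence.}
Let $A$ be a Bayes classifier of finite perimeter, and let $\lambda:=\cH^{d-1}|_{\partial^*A}$.
We write $B_r(x)$ for balls in all of $\R^d$, and $B_r:=B_r(0)$.
Let $h(t)$ be the proportion of $B_2(te_d)$ which lies in $\{x_d>0\}$.
This function is continuous, non-decreasing, and strictly increasing on $[-2,2]$.
Given a continuous function $\tau:\overline\Omega\to[-1,1]$, define
\begin{equation*}
 A_\eps:=\Big\{x\in\Omega:\frac{\cL^d(A\cap B(x,2\eps))}{\cL^d(B(x,2\eps))}>h(\tau(x))\Big\}.
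\end{equation*}
By Lebesgue's density theorem, $A_\eps\to A$ in $L^1$.
We have $J_\eps(A_\eps)=\lambda_\eps(\Omega)$, where $\lambda_\eps$ is the measure on $\Omega$ with density $g_\eps/\eps$ and
\begin{equation*}
 g_\eps:=\rho_0\big(\chi_{A_\eps^{\oplus\eps}}-\chi_A\big)+\rho_1\big(\chi_{(A_\eps^c)^{\oplus\eps}}-\chi_{A^c}\big)\ge0 .
\end{equation*}
We claim that there are constants $C$ and $N\ge4$ such that, for small $\eps$,
\begin{equation}\label{eq:dominate}
 \lambda_\eps(B_\eps(x))\le C\lambda(B_{N\eps}(x))\qquad\text{for all }x\in\R^d.
\end{equation}
Since $\Omega$ is Lipschitz, all the relative balls $B(y,2\eps)$ with $y\in\Omega$ have volume comparable to $\eps^d$.
So there is $c>0$ such that $\cL^d(A\cap B_{4\eps}(x))\le c\eps^d$ implies $A_\eps\cap B_{2\eps}(x)=\emptyset$, and hence $g_\eps\le C\chi_A$ on $B_\eps(x)$.
The same holds for the complements.
As $g_\eps$ is uniformly bounded, in all cases
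\begin{equation*}
 \int_{\Omega\cap B_\eps(x)}g_\eps\de y\le C\min\big\{\cL^d(A\cap B_{4\eps}(x)),\ \cL^d(A^c\cap B_{4\eps}(x))\big\}.
\end{equation*}
By the local Poincar\'e inequality in a Lipschitz domain, this minimum is at most $C\eps\lambda(B_{N\eps}(x))$ for some $N$ depending on $\Omega$.
This proves \eqref{eq:dominate}.

\textbf{Step 3: Blow-up.}
By \eqref{eq:dominate} and Fubini's theorem, with the convention $0/0=0$,
\begin{equation}\label{eq:kernel}
 \lambda_\eps(\Omega)=\int k_\eps\de\lambda,\qquad
 k_\eps(x):=\frac1{\cL^d(B_1)}\int_{B_N}\frac{\lambda_\eps(B_\eps(x+\eps z))}{\lambda(B_{N\eps}(x+\eps z))}\de z,
\end{equation}
and the quotient is bounded by $C$.
For $\lambda$-almost every $x$, the following hold as $\eps\to0$ in the variable $z=(y-x)/\eps$, by \cite[Theorems~3.59 and~3.77]{AFP}.
The set $A$ converges locally in measure to $\{z\cdot\nu>0\}$.
The measure $\eps^{1-d}\lambda$ converges weakly to $\cH^{d-1}|_{\nu^\perp}$.
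The densities converge in $L^1_{\mathrm{loc}}$ to $\rho_i^{\pm\nu}(x)$ on $\{\pm z\cdot\nu>0\}$.

The volume ratio defining $A_\eps$ then converges locally uniformly to $h(z\cdot\nu)$.
Thus $A_\eps$ eventually contains every compact subset of $\{z\cdot\nu>\tau(x)\}$ and avoids every compact subset of $\{z\cdot\nu<\tau(x)\}$.
Consequently $g_\eps(x+\eps z)\to g(z\cdot\nu)$ in $L^1_{\mathrm{loc}}$, where
\begin{equation*}
 g:=\rho_0^{-\nu}(x)\,\chi_{(\tau(x)-1,0)}+\rho_1^\nu(x)\,\chi_{(0,\tau(x)+1)} .
\end{equation*}
Let $\bar g(t)$ be the average of $z\mapsto g(z\cdot\nu)$ over $B_1(t\nu)$.
It is supported in $[-3,3]$ and has the same integral as $g$.
For $z\in B_N$, the denominator in \eqref{eq:kernel}, divided by $\eps^{d-1}$, converges to $\cH^{d-1}(B_N(z)\cap\nu^\perp)>0$.
This is also the area of the slice of $B_N$ through $z$ orthogonal to $\nu$.
Dominated convergence and integration by slices give
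\begin{equation*}
 k_\eps(x)\to\int_{-N}^N\bar g(t)\de t=(1-\tau(x))\rho_0^{-\nu}(x)+(1+\tau(x))\rho_1^\nu(x).
\end{equation*}

\textbf{Step 4: Limsup bound.}
A second application of dominated convergence yields
\begin{equation*}
 \lim_{\eps\to0}J_\eps(A_\eps)=\int_{\partial^*A}(1-\tau)\rho_0^{-\nu}+(1+\tau)\rho_1^\nu\de\cH^{d-1}.
\end{equation*}
Let $\tau$ approach, in $L^1(\lambda)$, the function which equals $1$ where $\rho_1^\nu\le\rho_0^{-\nu}$ and $-1$ elsewhere.
The right-hand side then tends to $J_0(A)$, and a diagonal argument produces a recovery sequence.

If some Bayes classifier has finite perimeter, this shows that $\inf J_\eps$ stays bounded.
The statement on minimizers now follows from Gamma-convergence and the compactness in Step 1.
\end{proof}

\end{document}
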